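# Converses of the Fermat Rule for Global Weak Pareto Optimality on Connected Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine conditions under which first-order dual relations, imposed on a single level set, certify global weak Pareto optimality with respect to a solid convex cone. For set-valued problems in Asplund spaces with a closed connected feasible graph, and under a nondegeneracy condition on extreme multipliers, global optimality is equivalent to regular stationarity on the level set. For normally regular graphs this is exactly the coderivative Fermat rule. For closed connected definable graphs in finite dimensions and polyhedral cones, the limiting Fermat rule on the level set is necessary and sufficient at all values outside finitely many hyperplanes, with no regularity or qualification condition. Finally, in finite dimensions we replace the normal independence and compactness assumptions in the sufficient conditions of Bao and Mordukhovich by connectedness, provided that the nonregular part of the limiting normal bundle of the constraint set in $\mathbb R^n$ has zero $n$-dimensional Hausdorff measure. This covers all closed connected semialgebraic sets. It fails if "zero" is weakened to "$\sigma$-finite".

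**2020 Mathematics Subject Classification.** 90C29, 90C46, 90C26, 49J53.

**Key words.** Set-valued optimization, global weak Pareto optimality, necessary and sufficient conditions, coderivatives, limiting normals, normal independence, definable sets, Hausdorff measure.

## 1. Introduction

This paper concerns dual-space conditions for *global* optimality in the problem

$$\text{(CP-max)}\qquad \text{maximize}\quad F(x)\quad\text{subject to}\quad x\in\Omega .$$

Here $F\colon X\rightrightarrows Z$ acts between Asplund spaces, $\Omega\subset X$, and $Z$ is ordered by a closed convex cone $\Theta$. Unless stated otherwise, $\operatorname{int}\Theta\ne\emptyset$ and $\Theta\ne Z$. Minimization problems are covered by passing to $-\Theta$. Let $F_\Omega$ be the restriction of $F$ to $\Omega$, and let

$$\Gamma:=\operatorname{gph}F_\Omega=\operatorname{gph}F\cap(\Omega\times Z)$$

be the *feasible graph*. A pair $(\bar x,\bar z)\in\Gamma$ is a *global weak maximizer* if

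$$F(x)\cap(\bar z+\operatorname{int}\Theta)=\emptyset\quad\text{for all }x\in\Omega .$$

Its *level set* is

$$\mathcal L:=\{(u,v)\in\Gamma\mid v-\bar z\in\operatorname{bd}\Theta\}. \tag{1}$$

For $\Theta=\mathbb R^m_+$, it consists of the feasible pairs that are at least as good as $\bar z$ in every criterion and tie with $\bar z$ in at least one. If $(\bar x,\bar z)$ is a global weak maximizer, then so is every point of $\mathcal L$, and the Fermat rule holds throughout $\mathcal L$. We ask when the converse is true.

Level-set tests originate in the work of Strekalovsky [21] on convex maximization. Hiriart-Urruty and Ledyaev [15] and Dutta [10] developed them for scalar functions on convex sets. Bao and Mordukhovich [2, 3] extended them to set-valued costs and nonconvex constraints. The main conditions of [3, Theorem 7.1] are

$$0\notin\partial F(u,v)+N(u;\Omega),\qquad \partial F(u,v)+N(u;\Omega)\subset N(u;\Omega). \tag{2}$$

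That theorem also assumes a compact sublevel set, a Fréchet smooth norm, and *normal independence* of $\Omega$. For a Hilbert norm, the last property means that

$$x-u\notin N(u;\Omega)\quad\text{for all distinct }x,u\in\Omega .$$

Two questions remain open after that result. First, normal independence is a global metric requirement that fails already for a circle. Which constraint sets really admit a level-set test? Second, for a single-valued cost $f$ the proof in [3] shows that $f(x)\in\bar z-\Theta$ for *all* $x\in\Omega$. The test therefore recognizes only ideal points, which do not exist when the objectives conflict. Is there a test that recognizes general weak Pareto points and is necessary as well as sufficient?

We prove three results, in which connectedness is the only global geometric assumption.

- **Asplund spaces (Theorem 4.1).** Let $\Gamma$ be closed and connected, and suppose that no point of $\mathcal L$ is stationary for *minimizing* an extreme active scalarization. Then global weak optimality is equivalent to regular stationarity on $\mathcal L$. If $\Gamma$ is normally regular, it is equivalent to the coderivative Fermat rule on $\mathcal L$.
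- **Definable problems (Theorem 5.1).** Let $\Gamma\subset\mathbb R^n\times\mathbb R^m$ be closed, connected and definable, and let $\Theta$ be polyhedral. For $\bar z$ outside finitely many hyperplanes, the limiting Fermat rule on $\mathcal L$ is necessary and sufficient without further hypotheses. For $m\ge2$, the excluded Pareto values form a set of dimension at most $m-2$.
- **Limiting normals (Theorem 6.1 and Corollary 6.4).** Let $\Omega\subset\mathbb R^n$ be closed and connected, and let the nonregular part of its limiting normal bundle be $\mathcal H^n$-null. Then the finite-dimensional case of [3, Theorem 7.1] holds without normal independence or compactness. For locally Lipschitz costs with values in $\mathbb R^m$, under the nondegeneracy condition on extreme multipliers, (2) is needed for only *one* active multiplier at each level point. A planar example shows that the measure condition is sharp.

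All three rest on one principle. Under nondegeneracy, a connected set that enters $X\times(\bar z+\operatorname{int}\Theta)$ must enter it somewhere with positive slope. This settles the case of regular normals quickly. Limiting normals are harder, since they can imitate stationarity at such an entry point. We exclude this by comparing the dimension of the set of entry points with the dimension of the normal cones along it.

Level-set conditions are also known for optimal control [6] and for piecewise convex maximization [22]. Connectedness is used in [4] to pass from local to global maxima of concave functions. Global conditions of other kinds use difference-of-convex representations [7] or integrals over level sets [20].

Section 2 collects the tools, and Section 3 proves the entry principle. Sections 4–6 contain the three main results. Section 7 gives examples and counterexamples.

## 2. Tools of variational analysis

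We follow the notation of [18, 19]. The closed unit ball is $\mathbb B$, the indicator function of $\Omega$ is $\delta_\Omega$, and $|\cdot|$ is the Euclidean norm.

**Definition 2.1 (Normals, coderivatives and subdifferentials).** For a closed set $\Omega\subset X$, a point $x\in\Omega$ and $\varepsilon\ge0$, put

$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{y\to x,\ y\in\Omega}\frac{\langle x^*,y-x\rangle}{\|y-x\|}\le\varepsilon\Big\}.$$

(i) The *regular normal cone* is $\widehat N(x;\Omega):=\widehat N_0(x;\Omega)$. The *limiting normal cone* $N(x;\Omega)$ consists of the weak* limits of sequences $x_j^*\in\widehat N(x_j;\Omega)$ with $x_j\to x$. The set is *normally regular* at $x$ if the two cones coincide.

(ii) The *limiting coderivative* of $F$ is

$$D^*F(x,z)(z^*):=\{x^*\mid (x^*,-z^*)\in N((x,z);\operatorname{gph}F)\}.$$

The *regular coderivative* $\widehat D^*F$ is defined in the same way with $\widehat N$.

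(iii) For a function $\psi$, the symbols $\widehat\partial\psi$ and $\partial\psi$ denote its regular and limiting subdifferentials. For locally Lipschitz $\psi$ on $\mathbb R^n$, the *outer subdifferential* $\partial^>\psi(u)$ consists of the limits of $x_j^*\in\partial\psi(x_j)$ with $x_j\to u$ and $\psi(x_j)>\psi(u)$; cf. [16].

In Asplund spaces, $N(x;\Omega)$ is unchanged if one allows $x_j^*\in\widehat N_{\varepsilon_j}(x_j;\Omega)$ with $\varepsilon_j\to0$ [18, Theorem 2.35]. Also, $\partial(\psi+\delta_\Omega)(x)\subset\partial\psi(x)+N(x;\Omega)$ for locally Lipschitz $\psi$ [18, Theorem 3.36].

In finite dimensions, $N(\cdot\,;\Omega)$ and $\partial\psi$ have closed graphs, so that $\partial^>\psi(u)\subset\partial\psi(u)$. There we also use the inverse image and intersection rules [19, Theorems 6.14 and 6.42].

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff outer measure, with $\mathcal H^0$ the counting measure. The next notion will replace normal independence.

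**Definition 2.2 (Essential regularity).** The *normal defect* of a closed set $\Omega\subset\mathbb R^n$ is

$$\mathcal D(\Omega):=\{(x,x^*)\mid x\in\Omega,\ x^*\in N(x;\Omega)\setminus\widehat N(x;\Omega)\}.$$

We call $\Omega$ *essentially regular in* an open set $W$ if $\mathcal H^n\big(\mathcal D(\Omega)\cap(W\times\mathbb R^n)\big)=0$. When $W=\mathbb R^n$, we simply call it *essentially regular*.

We need the following published facts. "Definable" refers to a fixed o-minimal structure on the real field. Semialgebraic sets are the basic example.

**(F1)** (Eilenberg's inequality [12, 2.10.25].) Let $\pi$ be a Lipschitz map between Euclidean spaces, and let $s,t\ge0$. If $\mathcal H^{s+t}(E)=0$, then $\mathcal H^s(E\cap\pi^{-1}(y))=0$ for $\mathcal H^t$-almost every $y$.

**(F2)** [17, Lemma 3.11] Let $0<d<n$, and let $\gamma$ be the invariant probability measure on the $d$-dimensional subspaces of $\mathbb R^n$. Then $\gamma\{L\mid\operatorname{dist}(x;L)\le r\}\le c_nr^{n-d}$ whenever $|x|=1$ and $r>0$.

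**(F3)** (Fort's theorem [13].) An upper semicontinuous mapping with nonempty compact values from a complete metric space into $\mathbb R^m$ is lower semicontinuous at every point of a residual set.

**(F4)** [8] A definable set has a finite partition into connected definable $C^2$ submanifolds, called *strata*, with two properties:

- if $S\ne T$ and $S\cap\operatorname{cl}T\ne\emptyset$, then $S\subset\operatorname{cl}T$ and $\dim S<\dim T$;
- if points of $T$ converge to $w\in S$ and their tangent spaces converge, then the limit contains $T_wS$ (Whitney's condition (a)).

A definable $C^2$ function on a stratum has finitely many critical values. Moreover, $\dim(\operatorname{cl}E\setminus E)<\dim E$ for every nonempty definable set $E$.

**Proposition 2.3 (Essentially regular sets).** *Closed normally regular subsets and closed definable subsets of $\mathbb R^n$ are essentially regular.*

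*Proof.* In the first case the defect is empty. In the second, the graph of $\widehat N(\cdot\,;\Omega)$ is definable and lies in the union of the normal bundles of the strata. It therefore has dimension at most $n$; cf. [9]. The graph of $N(\cdot\,;\Omega)$ is its closure. By (F4), $\mathcal D(\Omega)$ is a finite union of manifolds of dimension less than $n$. ■

**Lemma 2.4 (Subspaces avoiding a null cone).** *Let $0\le k\le n-1$, and let $Q\subset\mathbb R^n$ be a nonempty closed cone with $\mathcal H^{n-k}(Q)=0$. Then $L\cap Q=\{0\}$ for some subspace $L$ of dimension $k+1$.*

*Proof.* Apply (F1) to $x\mapsto|x|$. By homogeneity, $Q_1:=\{x\in Q\mid |x|=1\}$ is $\mathcal H^{n-k-1}$-null. If $k=n-1$, then $Q_1=\emptyset$ and we take $L=\mathbb R^n$. Otherwise, cover $Q_1$ by balls with centers in $Q_1$ and radii $r_j$ such that $c_n\sum_j r_j^{n-k-1}<1$. By (F2), some subspace of dimension $k+1$ misses all these balls. ■

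## 3. Level sets and crossing points

Let $(M,d)$ be a complete metric space, and let $\varphi\colon M\to\mathbb R$ be continuous. Put

$$U:=\{x\in M\mid\varphi(x)>0\},\qquad K:=\operatorname{cl}U\setminus U. \tag{3}$$

The set $K$ is closed, and $\varphi=0$ on $K$. If $M$ is connected and $\emptyset\ne U\ne M$, then $K\neq\emptyset$.

**Definition 3.1 (Slopes and crossing points).** The *slope* of a function $\psi$ on $M$ at $x$ is

$$|\nabla\psi|_M(x):=\limsup_{y\to x}\frac{\max\{\psi(x)-\psi(y),0\}}{d(x,y)},$$

with value zero at isolated points. A point $u\in K$ is a *crossing point* of $\varphi$ on $M$ if

$$\limsup_{y\to u}\frac{\varphi(y)}{d(y,u)}>0 .$$

If $|\nabla\psi|_M(x)<\varepsilon$, then $x$ is a local minimizer of $\psi+\varepsilon d(\cdot,x)$ on $M$.

The first lemma is a form of the standard error bound argument; see [1].

**Lemma 3.2 (Descent to the boundary).** *Let $\psi$ be continuous on $M$ and nonnegative on $\operatorname{cl}U$. Let $y\in U$ and $c>0$. Suppose that $|\nabla\psi|_M(x)>c$ for all $x\in U$ with $d(x,y)\le\psi(y)/c$. Then there is $y'\in K$ with*

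$$c\,d(y,y')\le\psi(y)-\psi(y').$$

*Proof.* Ekeland's principle [11] gives $y'\in\operatorname{cl}U$ that satisfies this inequality and minimizes $\psi+c\,d(\cdot,y')$ on $\operatorname{cl}U$. In particular, $d(y,y')\le\psi(y)/c$. If $y'$ belonged to the open set $U$, we would have $|\nabla\psi|_M(y')\le c$, contrary to the assumption. ■

**Lemma 3.3 (Abundance of crossing points).** *Let $V\subset M$ be open and $c>0$. Suppose that for each $y\in U\cap V$ there is $y'\in K$ with $c\,d(y,y')\le\varphi(y)$. Then the crossing points contain a dense $G_\delta$ subset of $K\cap V$.*

*Proof.* For $j\in\mathbb N$, let $G_j$ be the set of $u\in K\cap V$ for which some $y\in U$ satisfies

$$d(y,u)<1/j\quad\text{and}\quad\varphi(y)>\tfrac c2\,d(y,u).$$

This set is open in $K$. To see that it is dense in $K\cap V$, fix $u\in K\cap V$ and take $y_i\in U$ with $y_i\to u$. Since $\varphi(y_i)\to0$, the corresponding points $y_i'$ converge to $u$, and they belong to $G_j$ for large $i$. By Baire's theorem, $\bigcap_jG_j$ is dense in $K\cap V$. Each of its points is a crossing point. ■

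We now return to (CP-max). Fix $e\in\operatorname{int}\Theta$ and define

$$\Lambda:=\{z^*\in Z^*\mid z^*\ge0\text{ on }\Theta,\ \langle z^*,e\rangle=1\},\qquad \sigma(z):=\min_{z^*\in\Lambda}\langle z^*,z\rangle .$$

The set $\Lambda$ is nonempty, convex and weak* compact, so the minimum is attained at an extreme point of $\Lambda$. Up to signs, $\sigma$ is the scalarizing functional of [14]. It is concave and Lipschitz. It is positive exactly on $\operatorname{int}\Theta$ and vanishes exactly on $\operatorname{bd}\Theta$.

Let $\Lambda_0$ be the weak* closure of the set of extreme points of $\Lambda$. For $v\in\bar z+\operatorname{bd}\Theta$, the *active multipliers* and the *extreme active multipliers* form the nonempty sets

$$\Lambda(v):=\{z^*\in\Lambda\mid\langle z^*,v-\bar z\rangle=0\},\qquad\Lambda_0(v):=\Lambda(v)\cap\Lambda_0 .$$

For $\Theta=\mathbb R^m_+$ and $e=(1,\dots,1)$, the set $\Lambda$ is the unit simplex and $\Lambda_0$ consists of the coordinate vectors.

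Until the end of Section 5 we put

$$\varphi(x,z):=\sigma(z-\bar z).$$

**Proposition 3.4 (Entry principle).** *Let $M\subset X\times Z$ be closed, and define $U$ and $K$ by (3). Suppose that $w=(u,v)\in K$ satisfies*

$$(0,-z^*)\notin N(w;M)\quad\text{for all }z^*\in\Lambda_0(v). \tag{4}$$

*Then every neighborhood of $w$ contains a crossing point of $\varphi$ on $M$.*

*Proof.* We claim that $|\nabla\varphi|_M>c$ on $U$ near $w$ for some $c>0$. Otherwise there are $w_j=(x_j,z_j)\in U$ with $w_j\to w$ and $\varepsilon_j:=|\nabla\varphi|_M(w_j)\to0$.

Choose $z_j^*\in\Lambda_0$ with $\langle z_j^*,z_j-\bar z\rangle=\varphi(w_j)$. The affine function $(x,z)\mapsto\langle z_j^*,z-\bar z\rangle$ majorizes $\varphi$ and agrees with it at $w_j$. Its slope on $M$ at $w_j$ is therefore at most $\varepsilon_j$, which means that

$$(0,-z_j^*)\in\widehat N_{\varepsilon_j}(w_j;M).$$

Since $Z$ is Asplund, a subsequence of $\{z_j^*\}$ converges weak* to some $z^*\in\Lambda_0$. The norm convergence $z_j\to v$ gives $\langle z^*,v-\bar z\rangle=0$. Moreover, $(0,-z^*)\in N(w;M)$. This contradicts (4) and proves the claim.

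Lemma 3.2 with $\psi=\varphi$ now applies to every $y\in U$ close enough to $w$. Lemma 3.3 completes the proof. ■

## 4. Necessary and sufficient conditions in Asplund spaces

The nondegeneracy condition of this section is

$$0\notin D^*F_\Omega(u,v)(z^*)\quad\text{for all }(u,v)\in\mathcal L\text{ and }z^*\in\Lambda_0(v). \tag{5}$$

For $\Theta=\mathbb R^m_+$, it says that no level point is stationary for minimizing a single tied criterion. No condition is imposed on the multipliers outside $\Lambda_0$.

**Theorem 4.1 (Level-set characterization of global weak maximizers).** *Let $\Gamma$ be closed and connected, let $(\bar x,\bar z)\in\Gamma$, and assume (5). Consider the following assertions.*

(i) *The pair $(\bar x,\bar z)$ is a global weak maximizer of* (CP-max).

(ii) *$0\in\widehat\partial(\delta_\Gamma-\varphi)(u,v)$ for every $(u,v)\in\mathcal L$.*

(iii) *For every $(u,v)\in\mathcal L$ there is $z^*\in\Lambda(v)$ with $0\in D^*F_\Omega(u,v)(-z^*)$.*

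(iv) *For every $(u,v)\in\mathcal L$ there is $z^*\in\Lambda(v)$ with $0\in\widehat D^*F_\Omega(u,v)(-z^*)$.*

*Then* (iv)$\Rightarrow$(i)$\Leftrightarrow$(ii)$\Rightarrow$(iii). *Moreover,* (iii)$\Rightarrow$(i) *if there is a connected, dense, relatively open set $G\subset\Gamma$ such that $\Gamma$ is normally regular at all points of $G\cap\mathcal L$.*

*Proof.* Define $U$ and $K$ by (3) with $M=\Gamma$. Then (i) means that $U=\emptyset$. We have $K\subset\mathcal L$ and $(\bar x,\bar z)\notin U$.

If (i) holds, every point of $\mathcal L$ minimizes $\delta_\Gamma-\varphi$, which gives (ii). The sum rule and the formula

$$\partial(-\varphi)(u,v)=\{0\}\times(-\Lambda(v))$$

show that (ii) implies (iii). These two implications use neither connectedness nor (5).

The inclusion in (ii) at a point $w=(u,v)\in\mathcal L$ is equivalent to

$$\varphi(w')\le o(\|w'-w\|)\quad\text{as }w'\to w\text{ in }\Gamma. \tag{6}$$

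If $z^*\in\Lambda(v)$, then $\varphi(x,z)\le\langle z^*,z-v\rangle$ for all $(x,z)$. Hence the condition in (iv) at $w$ implies (6) at $w$, and so (iv) implies (ii).

Suppose that (i) fails. By connectedness, $K\ne\emptyset$. By (5) and Proposition 3.4, $K$ contains a crossing point, at which (6) fails. Thus (ii) implies (i).

Finally, assume (iii), let $G$ be as stated, and suppose that $U\neq\emptyset$. If $K$ met $G$, Proposition 3.4 would give a crossing point in $G\cap\mathcal L$. At that point the conditions in (iii) and (iv) coincide, so (6) would hold, which is impossible. Hence $K\cap G=\emptyset$.

The set $U\cap G$ is therefore open and closed in $G$, and it is nonempty by density. It follows that $G\subset U$, and thus $\varphi\ge0$ on $\Gamma$. For every $z^*\in\Lambda_0=\Lambda_0(\bar z)$ we then have $\langle z^*,z-\bar z\rangle\ge0$ on $\Gamma$. This gives $0\in\widehat D^*F_\Omega(\bar x,\bar z)(z^*)$, contrary to (5). ■

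The graph $\Gamma$ is connected if, for example, $\Omega$ is connected and $F$ is lower semicontinuous with nonempty connected values on $\Omega$. The next statement uses the data $F$ and $\Omega$ separately.

**Corollary 4.2 (Multiplier rule as a global criterion).** *Let $\operatorname{gph}F$ and $\Omega$ be closed, let $\Gamma$ be connected, and let $(\bar x,\bar z)\in\Gamma$. For each $(u,v)\in\mathcal L$, assume that $F$ is Lipschitz-like around $(u,v)$, that $\operatorname{gph}F$ and $\Omega$ are normally regular at $(u,v)$ and $u$ respectively, and that*

$$0\notin D^*F(u,v)(z^*)+N(u;\Omega)\quad\text{for all }z^*\in\Lambda_0(v).$$

*Then $(\bar x,\bar z)$ is a global weak maximizer if and only if for each $(u,v)\in\mathcal L$ there is $z^*\in\Lambda(v)$ with*

$$0\in D^*F(u,v)(-z^*)+N(u;\Omega).$$

*Proof.* The Lipschitz-like property allows us to apply the coderivative sum rule [18, Proposition 3.12], which gives

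$$D^*F_\Omega(u,v)(y^*)\subset D^*F(u,v)(y^*)+N(u;\Omega)\quad\text{for all }y^*\in Z^*.$$

By regularity, the right-hand side equals $\widehat D^*F(u,v)(y^*)+\widehat N(u;\Omega)$. This set lies in $\widehat D^*F_\Omega(u,v)(y^*)$ by the definition of regular normals. All these sets therefore coincide, and Theorem 4.1 applies. ■

**Remark 4.3 (Finitely many smooth objectives).** Let $f=(f_1,\dots,f_m)$ be $C^1$, let $\Theta=\mathbb R^m_+$, and let $\Omega$ be closed, connected and normally regular. The level points are the $u\in\Omega$ with $\min_i(f_i(u)-f_i(\bar x))=0$. Put $I(u):=\{i\mid f_i(u)=f_i(\bar x)\}$, and suppose that $-\nabla f_i(u)\notin N(u;\Omega)$ for all level points $u$ and all $i\in I(u)$. Then $\bar x$ is a global weak maximizer if and only if

$$\operatorname{conv}\{\nabla f_i(u)\mid i\in I(u)\}\cap N(u;\Omega)\ne\emptyset$$

at every level point $u$.

## 5. Definable problems

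For nonregular sets, assertion (iii) of Theorem 4.1 need not imply (i); see Example 7.2. For definable problems, this failure is confined to finitely many hyperplanes of values. We call $z\in F(\Omega)$ a *Pareto value* if $F(\Omega)\cap(z+\Theta)=\{z\}$.

**Theorem 5.1 (Sufficiency of the Fermat rule outside finitely many hyperplanes).** *Let $\Gamma\subset\mathbb R^n\times\mathbb R^m$ be closed, connected and definable. Let $\Theta$ be polyhedral, with $\Lambda_0=\{a_1,\dots,a_p\}$. There are finite sets $E_1,\dots,E_p\subset\mathbb R$ such that, for every $(\bar x,\bar z)\in\Gamma$ with*

$$\langle a_i,\bar z\rangle\notin E_i,\qquad i=1,\dots,p, \tag{7}$$

*the following are equivalent.*

(i) *The pair $(\bar x,\bar z)$ is a global weak maximizer.*

(ii) *For every $(u,v)\in\mathcal L$ there is $z^*\in\Lambda(v)$ with $0\in D^*F_\Omega(u,v)(-z^*)$.*

(iii) *For every $(u,v)\in\mathcal L$ there is $z^*\in\Lambda(v)$ with $(0,z^*)\in\operatorname{cl}\operatorname{conv}N((u,v);\Gamma)$.*

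*If $m\ge2$, the Pareto values violating (7) form a set of dimension at most $m-2$.*

*Proof.* Stratify $\Gamma$ as in (F4). Let $E_i$ be the finite set of critical values of the restrictions of $\ell_i(x,z):=\langle a_i,z\rangle$ to the strata. A regular normal to $\Gamma$ is orthogonal to the stratum through its base point. As in [5], Whitney's condition (a) then gives

$$\operatorname{cl}\operatorname{conv}N(w;\Gamma)\subset(T_wS)^\perp\quad\text{for every stratum }S\text{ and }w\in S. \tag{8}$$

The implication (i)$\Rightarrow$(ii) was obtained in the proof of Theorem 4.1 without (5), and (ii)$\Rightarrow$(iii) is obvious.

Assume (iii), and suppose that (i) fails. Define $U$ and $K$ by (3) with $M=\Gamma$, so that $K\ne\emptyset$. Among the strata meeting $K$, choose one of largest dimension, say $S$, and fix $w=(u,v)\in K\cap S$. If $a_i\in\Lambda_0(v)$, then $\ell_i(w)=\langle a_i,\bar z\rangle$. Thus (7) implies that

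$$w\text{ is not a critical point of }\ell_i|_S\text{ whenever }a_i\in\Lambda_0(v). \tag{9}$$

There are finitely many strata, so $w\in\operatorname{cl}(U\cap T)$ for some stratum $T$.

*Case 1: $T\ne S$.* Then $S\subset\operatorname{cl}T$ and $\dim T>\dim S$, so $T$ misses $K$. Since $T$ is connected and meets $U$, we have $T\subset U$. Consequently $S\subset\operatorname{cl}U$, and $\ell_i\ge\langle a_i,\bar z\rangle$ on $S$ for every $i$. For $a_i\in\Lambda_0(v)$, equality holds at $w$. So $w$ minimizes $\ell_i|_S$, contrary to (9).

*Case 2: $T=S$.* Choose $r>0$ such that $M:=S\cap(w+r\mathbb B)$ is closed. We have $N(w;M)=(T_wS)^\perp$, so (9) is condition (4) for $M$. Proposition 3.4 provides a crossing point $w'=(u',v')$ of $\varphi$ on $M$, and $w'\in\mathcal L$.

By (iii) and (8), some $z^*\in\Lambda(v')$ satisfies $(0,z^*)\perp T_{w'}S$. Therefore

$$\varphi(x,z)\le\langle z^*,z-v'\rangle=o\big(|(x,z)-w'|\big)\quad\text{along }S.$$

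This is impossible at a crossing point, and the equivalence is proved.

For the last assertion, note that the set of Pareto values is definable. If its intersection with a hyperplane $\{z\mid\langle a_i,z\rangle=t\}$ had dimension $m-1$, it would contain a nonempty relatively open subset of that hyperplane. The facet $\Theta\cap a_i^\perp$ has dimension $m-1\ge1$. Two Pareto values would then differ by a nonzero element of $\Theta$, which is impossible. ■

**Remark 5.2 (The role of several objectives).** For $m=1$, the optimal value always belongs to $E_1$, so the theorem certifies no maximizer. For $m\ge2$ and a Pareto front of the full dimension $m-1$, it certifies every point of the front outside a subset of smaller dimension.

## 6. Sufficient conditions via limiting normals

We turn to conditions of type (2), which involve no exceptional levels. Throughout this section $X=\mathbb R^n$ and $Z=\mathbb R^m$. The relation $0\notin A\subset B$ means that $0\notin A$ and $A\subset B$.

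**Theorem 6.1 (Global weak maximizers on essentially regular sets).** *Let $\Omega\subset\mathbb R^n$ be closed, connected and essentially regular. Let $f\colon\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, let $\bar x\in\Omega$, and put $\bar z:=f(\bar x)$. Suppose that the following hold at every $u\in\Omega$ with $f(u)-\bar z\in\operatorname{bd}\Theta$.*

(a) *$0\notin\partial\langle\lambda,f\rangle(u)+N(u;\Omega)$ for all $\lambda\in\Lambda_0(f(u))$.*

(b) *For some $\lambda\in\Lambda(f(u))$, either $0\in\widehat\partial\langle-\lambda,f\rangle(u)+\widehat N(u;\Omega)$ or*

$$0\notin\partial\langle\lambda,f\rangle(u)+N(u;\Omega)\subset N(u;\Omega).$$

*Then $\bar x$ is a global weak maximizer of $f$ over $\Omega$.*

We derive the theorem from a local statement. For any $\bar z\in\mathbb R^m$, put

$$\psi_\lambda(x):=\langle\lambda,f(x)-\bar z\rangle,\qquad\varphi(x):=\min_{\lambda\in\Lambda}\psi_\lambda(x),$$

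and define $U$ and $K$ by (3) with $M=\Omega$. We abbreviate $N(x):=N(x;\Omega)$ and $\widehat N(x):=\widehat N(x;\Omega)$.

**Proposition 6.2 (Local exclusion of the boundary).** *Let $f$ be locally Lipschitz, and let $\Omega$ be closed and essentially regular in an open set $W$. Suppose that for every $u\in K\cap W$:*

(a′) *$0\notin\partial^>\psi_\lambda(u)+N(u)$ for all $\lambda\in\Lambda_0(f(u))$;*

(b′) *if $u$ is a crossing point of $\varphi$ on $\Omega$, then $0\notin\partial^>\psi_\lambda(u)+N(u)\subset N(u)$ for some $\lambda\in\Lambda(f(u))$.*

*Then $K\cap W=\emptyset$.*

*Proof.* Suppose that $K\cap W\neq\emptyset$, and let $C$ be the set of crossing points in $W$. We shall take the largest integer $k$ with $\mathcal H^k(C)>0$ and then prove that $\mathcal H^{k+1}(C)>0$.

*Step 1: an error bound.* Fix $u\in K\cap W$. We claim that $|\nabla\varphi|_\Omega>\kappa$ on $U$ near $u$ for some $\kappa>0$.

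Otherwise there are $x_j\in U$ with $x_j\to u$ and $|\nabla\varphi|_\Omega(x_j)\to0$. Choose $\lambda_j\in\Lambda_0$ with $\psi_{\lambda_j}(x_j)=\varphi(x_j)$. We may assume that $\lambda_j\to\lambda$, and then $\lambda\in\Lambda_0(f(u))$.

Since $\psi_{\lambda_j}\ge\varphi$, we have $|\nabla\psi_{\lambda_j}|_\Omega(x_j)\to0$. The Lipschitz constants of $\psi_\lambda-\psi_{\lambda_j}$ near $u$ tend to zero, so also $|\nabla\psi_\lambda|_\Omega(x_j)\to0$. The sum rule gives

$$0\in\partial\psi_\lambda(x_j)+N(x_j)+\varepsilon_j\mathbb B\quad\text{with }\varepsilon_j\to0 .$$

Here $\psi_\lambda(x_j)\ge\varphi(x_j)>0=\psi_\lambda(u)$. Passing to the limit contradicts (a′) and proves the claim.

By Lemma 3.2,

$$\kappa\operatorname{dist}(y;K)\le\varphi(y)\quad\text{for all }y\in U\text{ near }u. \tag{10}$$

By Lemma 3.3, $C$ contains a dense $G_\delta$ subset of a neighborhood of $u$ in $K$. In particular, $C\ne\emptyset$.

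*Step 2: a small normal cone.* Let $k$ be the largest integer in $\{0,\dots,n\}$ with $\mathcal H^k(C)>0$. Apply (F1) to the projection of $\mathcal D(\Omega)\cap(W\times\mathbb R^n)$ onto the first factor. This yields $u_0\in C$ with

$$\mathcal H^{n-k}\big(N(u_0)\setminus\widehat N(u_0)\big)=0. \tag{11}$$

Let $\lambda$ be given by (b′) at $u_0$. We first find

$$v\in\partial^>\psi_\lambda(u_0)\setminus\widehat N(u_0).$$

Since $u_0$ is a crossing point, there are $\beta>0$ and $y_j\in\Omega$ such that $t_j:=|y_j-u_0|\downarrow0$ and $\varphi(y_j)\ge2\beta t_j$. We may assume that $(y_j-u_0)/t_j\to h$. As $\psi_\lambda\ge\varphi$ and $\psi_\lambda$ is locally Lipschitz, $\psi_\lambda(u_0+t_jh)\ge\beta t_j$ for large $j$.

Let $s_j$ be the last zero of $t\mapsto\psi_\lambda(u_0+th)$ in $[0,t_j]$. This Lipschitz function is positive on $(s_j,t_j]$, and its derivative is at least $\beta$ at some $\tau_j\in(s_j,t_j)$. Clarke's generalized gradient is the convex hull of the limiting subdifferential. Hence some $v_j\in\partial\psi_\lambda(u_0+\tau_jh)$ satisfies $\langle v_j,h\rangle\ge\beta$.

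A cluster point $v$ of $\{v_j\}$ belongs to $\partial^>\psi_\lambda(u_0)$ and satisfies $\langle v,h\rangle\ge\beta$. Since $h$ is tangent to $\Omega$ at $u_0$, we have $v\notin\widehat N(u_0)$.

By (b′) and homogeneity, the convex cone

$$Q:=\widehat N(u_0)+\mathbb R_+v$$

lies in $N(u_0)$. The set $Q\setminus\widehat N(u_0)$ is nonempty and relatively open in $Q$, so it contains a nonempty open subset of the span of $Q$. Now (11) forces $\dim Q<n-k$. In particular, $k\le n-1$ and $\mathcal H^{n-k}(\widehat N(u_0))=0$. Using (11) once more, we obtain

$$\mathcal H^{n-k}(N(u_0))=0 .$$

Lemma 2.4 provides a subspace $L$ of dimension $k+1$ with $L\cap N(u_0)=\{0\}$. Since $N(\cdot)$ has closed graph, there are $\eta>0$ and an open neighborhood $W_0\subset W$ of $u_0$ such that

$$\operatorname{dist}(q;N(x))>\eta|q|\quad\text{for all }q\in L\setminus\{0\}\text{ and }x\in\Omega\cap W_0. \tag{12}$$

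Let $P$ be the orthogonal projection onto $L$. For $a\in L$, define the fiber $M_a:=\{x\in\Omega\mid Px=a\}$.

*Step 3: descent within the fibers.* The mapping $x\mapsto\Lambda(f(x))$ on $K$ has closed graph and nonempty values in the compact set $\Lambda$. By (F3) and Step 1, it is lower semicontinuous at some point $u\in C\cap W_0$. We keep $L$ and from now on work near this point $u$. Let $\lambda$ be given by (b′) at $u$, and put $\psi:=\psi_\lambda$.

We claim that for some $c>0$,

$$|\nabla\psi|_{M_{Px}}(x)>c\quad\text{for all }x\in U\text{ near }u. \tag{13}$$

Otherwise there are $x_j\in U$ with $x_j\to u$, and $\varepsilon_j\to0$, such that $x_j$ locally minimizes $\psi+\varepsilon_j|\cdot-x_j|$ on $\Omega\cap(x_j+L^\perp)$. By (12), the intersection rule applies. It gives

$$v_j\in\partial\psi(x_j),\qquad n_j\in N(x_j),\qquad q_j\in L,\qquad |v_j+n_j-q_j|\le\varepsilon_j .$$

The sequence $\{v_j\}$ is bounded, and (12) yields $\eta|q_j|\le|v_j|+\varepsilon_j$. All three sequences are therefore bounded.

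Since $\psi(x_j)>0=\psi(u)$, passing to the limit shows that $L$ meets $\partial^>\psi(u)+N(u)$. By (b′), the latter set lies in $N(u)\setminus\{0\}$. This contradicts (12) and proves (13).

*Step 4: crossing points in the fibers.* Let $\ell>0$ be a common Lipschitz constant of $f$ and $\psi$ near $u$. Choose a ball $B\subset W_0$ centered at $u$ on which this constant is valid and on which (10) and (13) hold. By lower semicontinuity, we may also arrange that

$$\operatorname{dist}\big(\lambda;\Lambda(f(x))\big)\le\frac c{4\ell}\quad\text{for all }x\in K\cap B. \tag{14}$$

Since $\psi(u)=0$, there are open neighborhoods $V'\subset V\subset B$ of $u$ such that the ball $y+(\psi(y)/c)\mathbb B$ lies in $B$ for all $y\in U\cap V$, and lies in $V$ for all $y\in U\cap V'$.

Take $y\in U\cap V$ and put $a:=Py$. We have $\psi\ge\varphi\ge0$ on $\operatorname{cl}U$. Lemma 3.2, applied in $M_a$, gives a point

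$$y'\in K_a:=\operatorname{cl}(U\cap M_a)\setminus U\subset K$$

with

$$c|y-y'|\le\psi(y)-\psi(y'). \tag{15}$$

We need a bound in terms of $\varphi$ rather than $\psi$. Let $y''$ be a point of $K$ nearest to $y$. Then $|y-y''|\le|y-y'|$, so $y',y''\in B$ and $|y''-y'|\le2|y-y'|$. By (14), there is $\mu\in\Lambda(f(y''))$ with $|\lambda-\mu|\le c/(4\ell)$.

Because $\psi_\mu(y'')=0\le\psi_\mu(y')$, we obtain

$$\psi(y'')-\psi(y')\le\langle\lambda-\mu,f(y'')-f(y')\rangle\le\tfrac c2|y-y'| .$$

On the other hand, (10) gives

$$\psi(y)-\psi(y'')\le\ell|y-y''|\le\ell\varphi(y)/\kappa .$$

Adding these estimates and using (15), we arrive at

$$\frac{c\kappa}{2\ell}\,|y-y'|\le\varphi(y).$$

Thus Lemma 3.3 applies to $\varphi$ on each fiber $M_a$, with the open set $V\cap M_a$. If $a=Py$ for some $y\in U\cap V'$, then $y'\in K_a\cap V$, so $K_a\cap V$ is nonempty. It therefore contains a crossing point of $\varphi$ on $M_a$. Such a point is also a crossing point on $\Omega$. We have proved that

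$$P(U\cap V')\subset P(C). \tag{16}$$

*Step 5: openness of the projection.* Since $u\in\operatorname{cl}U$, there are $y\in U\cap V'$ and $r>0$ with $\Omega\cap(y+r\mathbb B)\subset U\cap V'$. Let $a\in L$ satisfy $|a-Py|<\eta r$, and let $x$ minimize

$$|Px-a|+\eta|x-y|$$

over the compact set $\Omega\cap(y+r\mathbb B)$. Comparison with $y$ shows that $|x-y|<r$. If $Px\ne a$, the necessary condition for a local minimum on $\Omega$ gives

$$\frac{a-Px}{|a-Px|}\in N(x)+\eta\mathbb B,$$

contrary to (12). Hence $Px=a$.

By (16), $P(C)$ contains a nonempty open subset of $L$. Therefore

$$\mathcal H^{k+1}(C)\ge\mathcal H^{k+1}(P(C))>0 .$$

Since $k+1\le n$, this contradicts the choice of $k$. ■

*Proof of Theorem 6.1.* The first alternative in (b) gives

$$\varphi(y)\le\psi_\lambda(y)\le o(|y-u|)\quad\text{for }y\in\Omega,$$

so it cannot hold at a crossing point. Since $\partial^>\psi_\lambda(u)\subset\partial\psi_\lambda(u)$, conditions (a′) and (b′) hold with $W=\mathbb R^n$. Thus $K=\emptyset$. As $\Omega$ is connected and $\bar x\notin U$, it follows that $U=\emptyset$. ■

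Theorem 6.1 also applies to set-valued costs with a closed, connected and essentially regular graph $\Gamma$: take $\Gamma$ as the constraint set and $f(x,z):=z$.

Our next result is a geometric form of the level-set test. It accommodates both essential regularity and a local version of the assumption in [3]. Fix a norm $\|\cdot\|$ on $\mathbb R^n$ that is differentiable away from the origin. We say that $\Omega$ is *normally independent in* $W$ if

$$-\nabla\|\cdot-x\|(u)\notin N(u;\Omega)\quad\text{for all distinct }x,u\in\Omega\cap W .$$

A closed set $\Omega\subset\mathbb R^n$ is called *admissible* if it is connected and each of its points has an open neighborhood in which $\Omega$ is essentially regular or normally independent.

By Proposition 2.3, closed connected sets that are normally regular or definable are admissible. So are closed sets that are normally independent in $\mathbb R^n$. Indeed, if such a set split into two disjoint nonempty closed parts, a point of one part and a nearest point to it in the other would violate normal independence.

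**Theorem 6.3 (Inclusion principle).** *Let $\Omega\subset\mathbb R^n$ be admissible, and let $A\subset\mathbb R^n$ be a closed set meeting $\Omega$. Suppose that for every $u\in A\cap\Omega$,*

$$N(u;A)\cap(-N(u;\Omega))=\{0\},\qquad N(u;A)+N(u;\Omega)\subset N(u;\Omega). \tag{17}$$

*Then $\Omega\subset A$.*

*Proof.* Take $m=1$, $\Theta=\mathbb R_+$, $e=1$, $\bar z=0$ and $f:=\operatorname{dist}(\cdot\,;A)$. Then $U=\Omega\setminus A$ and $K\subset A\cap\Omega$. If $U\ne\emptyset$, connectedness gives a point $u_0\in K$.

Suppose first that $\Omega$ is essentially regular near $u_0$. For $x\notin A$, the elements of $\partial f(x)$ have the form $(x-p)/|x-p|$, where $p$ is a point of $A$ nearest to $x$ [19, Example 8.53]. Hence $\partial^>f(u)$ consists of unit vectors of $N(u;A)$ for every $u\in K$. Thus (17) implies (a′) and (b′), and Proposition 6.2 gives a contradiction.

If $\Omega$ is normally independent near $u_0$, we use the projection argument of [3]. Take $y\in U$ close to $u_0$, and let $u$ minimize $\|\cdot-y\|$ over $A\cap\Omega$. Then $u\ne y$, and $u$ is also close to $u_0$. The intersection rule and (17) give

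$$-\nabla\|\cdot-y\|(u)\in N(u;A\cap\Omega)\subset N(u;A)+N(u;\Omega)\subset N(u;\Omega),$$

which is again a contradiction. ■

To compare this with [3], recall the constructions used there. Put

$$\mathcal E_F(x):=F(x)+\Theta,\qquad\operatorname{lev}(F;\bar z):=\{x\mid\bar z\in F(x)+\Theta\},$$

$$\partial F(u,v):=\bigcup_{|z^*|=1}D^*\mathcal E_F(u,v)(z^*),\qquad\partial^\infty F(u,v):=D^*\mathcal E_F(u,v)(0).$$

**Corollary 6.4 (The Bao–Mordukhovich conditions on admissible sets).** *Let $\Theta\subset\mathbb R^m$ be a closed convex cone, not necessarily solid. Let $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ be such that $\operatorname{gph}\mathcal E_F$ is closed. Let $\Omega$ be admissible, and let $(\bar x,\bar z)\in\Gamma$. Suppose that for every $u\in\Omega\cap\operatorname{lev}(F;\bar z)$, conditions (2) hold with $v=\bar z$ and*

$$\partial^\infty F(u,\bar z)\cap(-N(u;\Omega))=\{0\},\qquad\partial^\infty F(u,\bar z)+N(u;\Omega)\subset N(u;\Omega).$$

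*Then $\Omega\subset\operatorname{lev}(F;\bar z)$. If, in addition, $\Theta$ is solid and no value $F(x)$ with $x\in\Omega$ meets both $\bar z+\operatorname{int}\Theta$ and $\bar z-\Theta$, then $(\bar x,\bar z)$ is a global weak maximizer.*

*Proof.* The set $A:=\operatorname{lev}(F;\bar z)$ is the inverse image of $\operatorname{gph}\mathcal E_F$ under $x\mapsto(x,\bar z)$. It is closed and contains $\bar x$.

For $u\in A\cap\Omega$, conditions (2) give $0\notin\partial F(u,\bar z)$. This is the qualification condition of the inverse image rule, and so

$$N(u;A)\subset\partial^\infty F(u,\bar z)\cup\bigcup_{t>0}t\,\partial F(u,\bar z).$$

The assumptions now imply (17), and Theorem 6.3 gives $\Omega\subset A$. Thus every $F(x)$ with $x\in\Omega$ meets $\bar z-\Theta$, which proves the last assertion. ■

**Remark 6.5 (Comparison with earlier sufficient conditions).** Corollary 6.4 contains the finite-dimensional case of [3, Theorem 7.1]. It removes the compactness assumption and adds all closed connected essentially regular constraint sets. It does not contain the infinite-dimensional case of that theorem, since Theorem 4.1 has different hypotheses.

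For $m=1$ and convex $\Omega$, Theorem 6.1 recovers Dutta's result as stated in [3, Corollary 7.2]. For $m\ge2$, the inclusion in (b) is required for one multiplier rather than for all of them. This is what allows the test to recognize points that are not ideal.

## 7. Examples

**Example 7.1 (Conflicting objectives on a circle).** Let $\Omega$ be the unit circle in $\mathbb R^2$, let $f$ be the identity, and let $\Theta=\mathbb R^2_+$. This set is not normally independent, and the problem has no ideal point. Put $\bar x=(\cos t,\sin t)$.

For $0<t<\pi/2$, the only level point is $\bar x$. The criterion of Remark 4.3 holds there and certifies global weak optimality.

For $\pi<t<3\pi/2$, the Fermat rule still holds at $\bar x$. However, $(\cos t,-\sin t)$ is also a level point, and its only active multiplier $(1,0)$ is not normal to $\Omega$. The test correctly rejects $\bar x$.

In the remaining examples, $Z=\mathbb R$ and $\Theta=\mathbb R_+$.

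**Example 7.2 (The limiting Fermat rule alone is insufficient).** Let $f(x,y):=y$ and $\bar x:=(0,0)$, and put

$$\Omega:=\{(x,y)\mid y\le0\}\cup\big(\{0\}\times[0,1]\big).$$

The level points form the horizontal axis. The limiting normal cone is $\mathbb R_+(0,1)$ at $(x,0)$ for $x\ne0$, and it is $\mathbb R_+(0,1)\cup\mathbb R(1,0)$ at the origin. Thus $\nabla f\in N(u;\Omega)$ and $-\nabla f\notin N(u;\Omega)$ at every level point $u$. Yet $\bar x$ is not a maximizer.

The set $\Omega$ is connected and semialgebraic. Hence the additional assumption for (iii)$\Rightarrow$(i) in Theorem 4.1 cannot be omitted, and neither can (7). Also, the last inclusion in Theorem 6.1(b) cannot be weakened to $\partial\langle\lambda,f\rangle(u)\subset N(u;\Omega)$.

**Example 7.3 (Sharpness of essential regularity).** Keep the same $f$ and $\bar x$, and put

$$\Omega:=\{(x,y)\mid-2\le y\le-2|x|\}\ \cup\ \big(\{0\}\times[0,1]\big)\ \cup\ \bigcup_{j\ge1}\big(\{2^{-j}\}\times[-2^{1-j},-2^{-j}]\big).$$

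This set is compact and contractible, and the origin is its only level point.

From every point of $\Omega$ near the origin one can move vertically downward within $\Omega$. All regular normals at such points therefore lie in $\mathbb R\times\mathbb R_+$. At each tip $(2^{-j},-2^{-j})$, the regular normal cone is this whole half-plane. Consequently $N(\bar x;\Omega)=\mathbb R\times\mathbb R_+$, and

$$0\notin\nabla f(\bar x)+N(\bar x;\Omega)\subset N(\bar x;\Omega).$$

Conditions (a) and (b) of Theorem 6.1 hold, but $f(\bar x)=0$ while the maximum is $1$.

Near every point other than the origin, $\Omega$ coincides with a semialgebraic set. By Proposition 2.3, the defect $\mathcal D(\Omega)$ lies, up to an $\mathcal H^2$-null set, in the single fiber $\{\bar x\}\times\mathbb R^2$. Thus connectedness alone does not make conditions (2) sufficient. Moreover, zero measure in Definition 2.2 cannot be replaced by $\sigma$-finite measure.

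**Example 7.4 (Nondegeneracy and connectedness are needed).** For $f(x)=x^3$, $\Omega=\mathbb R$ and $\bar x=0$, assertion (iv) of Theorem 4.1 holds and $\Gamma$ is connected, but (5) fails. For $f(x)=x$, $\Omega=[-1,0]\cup[1,2]$ and $\bar x=0$, both (iv) and (5) hold, but $\Gamma$ is disconnected. In neither case is $\bar x$ a global maximizer.
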